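# Exact Thresholds for Recovering Pre-Trained Weights from Low-Rank Fine-Tuned Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of low-rank fine-tuned copies of a weight matrix needed to determine the original is derived exactly, for every matrix shape and every rank. For a $d\times d$ layer with generic rank-$r$ updates, two copies never suffice, three suffice if and only if $3r\le d$, and $n\ge4$ suffice if and only if $n(d-r)^2>d^2$. For a $p\times q$ layer there are two regimes. When $r\ge pq/(p+q)$, the condition is $n(p-r)(q-r)>pq$. When $r<pq/(p+q)$, counting parameters can give the wrong answer; the threshold is an explicit staircase, and it is attained by a deterministic polynomial-time algorithm which is not told the ranks. Finally, for well-conditioned random updates of any rank, a projected form of the Spectral DeTuning iteration is shown to converge linearly and stably, using a number of copies within a logarithmic factor of the threshold.

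## 1 Introduction

Large pre-trained networks are commonly specialised by low-rank adaptation (LoRA; Hu et al., 2022), which replaces a weight matrix $W$ by $W+BA$ for thin factors $B$ and $A$. Horwitz et al. (2024) showed experimentally that several adapted copies of one model can reveal $W$, even if $W$ was never released. Their method, Spectral DeTuning, comes without a recovery guarantee. The same inverse problem arises in meta-learning, where $W$ is the component shared by several tasks. There Block et al. (2024) proved that three tasks determine $W$ when the updates are positive semidefinite with linearly independent column spaces, which restricts the rank to a third of the dimension. These works leave open how many copies are needed in general, and whether $W$ can then be computed efficiently.

We answer the first question completely for generic updates of a common rank (Thm. 3.2). Each copy of a $p\times q$ layer imposes $(p-r)(q-r)$ equations on $pq$ unknowns. We show that for $r\ge pq/(p+q)$ a single surplus equation gives global uniqueness. This holds even for square layers with $r>d/2$, where the difference of any two copies is invertible. For smaller ranks the equations can be dependent, and the threshold is determined by a continued fraction in $n$.

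We then turn to computation. For $r<pq/(p+q)$ we recover $W$ in polynomial time whenever it is identifiable, by minimising the total rank of the updates exactly (Thm. 4.1). This guarantee rests on a deterministic condition which also allows unequal ranks and unrelated models. For larger ranks, and for noisy weights, we analyse a projected form of Spectral DeTuning (Thm. 6.1). Related work and all proofs are given in the appendices.

## 2 Preliminaries

We write $A^\dagger$ for the Moore–Penrose pseudoinverse and $[A]_r$ for a best rank-$r$ approximation of $A$. The manifold of real $p\times q$ matrices of rank $r$ is $\mathcal M_r$. A property holds *generically* if it holds outside a semialgebraic set of lower dimension. A generic property of the updates holds almost surely whenever their factors have a joint density.

**Model 2.1 (Low-rank fine-tuned copies).** Fix $1\le r<p\le q$ and $n\ge2$. For an unknown $W\in\mathbb R^{p\times q}$ we observe
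$$W_i=W+\Delta_i,\qquad \Delta_i\in\mathcal M_r,\qquad i=1,\dots,n.$$
The column and row spaces of $\Delta_i$ are $C_i$ and $R_i$. The orthogonal projectors onto $C_i^\perp$ and $R_i^\perp$ are $P_i$ and $Q_i$, and their ranks are
$$k:=p-r,\qquad l:=q-r.$$

No assumption is made on $W$. The layers of a network can be treated separately.

### 2.1 Density of a family of subspaces

**Definition 2.2 (Slope and density).** The *slope* of subspaces $C_1,\dots,C_n$ of a nonzero space $E$ is $\sum_i\dim C_i/(n\dim E)$. Their *density* is
$$\delta(C):=\max_{0\ne E'\subseteq E}\ \frac{\sum_i\dim(C_i\cap E')}{n\dim E'},$$
where $E'$ ranges over subspaces. The family is *balanced* if its density equals its slope.

**Definition 2.3 (Admissible slopes).** Let $\rho_0=0$ and $\rho_{j+1}=1/(n(1-\rho_j))$, stopping if the value $1$ is reached. Define
$$S_n:=\{\rho_j\}_j\ \cup\ \{1-\rho_j\}_j\ \cup\ \{t:\ nt(1-t)\ge1\}.$$
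For $t\in[0,1]$, let $\lceil t\rceil_n$ be the least element of $S_n$ that is at least $t$.

Thus $S_2=\{0,\frac12,1\}$ and $S_3=\{0,\frac13,\frac12,\frac23,1\}$. For $n\ge4$ the sequence $0,\frac1n,\frac1{n-1},\dots$ increases to the smaller root of $nt(1-t)=1$.

**Lemma 2.4 (Generic density).** *Let $1\le r<p$. Any $n$ subspaces of dimension $r$ in $\mathbb R^p$ have density at least $\lceil r/p\rceil_n$, and equality holds generically.*

## 3 Exact Recovery Threshold

Two examples show that counting equations is not enough. With two copies, the matrix $W+\Delta_1+\Delta_2$ differs from each by rank $r$, so recovery fails however small $r$ is. With three copies of a $5\times5$ layer and $r=2$ there are $27$ equations for $25$ unknowns, yet Thm. 3.2 shows that there is a continuum of solutions.

### 3.1 Problem Set-Up

**Definition 3.1 (Identifiability).** A matrix $W'$ is *consistent* if $\operatorname{rank}(W_i-W')\le r$ for all $i$. We call $(p,q,r,n)$ *identifiable* if, for generic updates, $W$ is the only consistent matrix.

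Writing $W'=W+X$, consistency reads $\operatorname{rank}(\Delta_i-X)\le r$ for all $i$, so the definition does not depend on $W$.

**Theorem 3.2 (Threshold for Every Shape and Rank).** *Let $x=\lceil r/p\rceil_n$ and $y=\lceil r/q\rceil_n$. Then $(p,q,r,n)$ is identifiable if and only if*
$$\boxed{\ \begin{aligned}x+y&<1&&\text{when } r<\tfrac{pq}{p+q},\\ n(p-r)(q-r)&>pq&&\text{when } r\ge\tfrac{pq}{p+q}.\end{aligned}\ }\tag{1}$$
*If $r\ge pq/(p+q)$ and $n(p-r)(q-r)=pq$, a second consistent matrix exists for a nonempty open set of updates. In every other case where (1) fails, there is generically a continuum of consistent matrices.*

The proof is given in App. C.

### 3.2 The Two Regimes

A rival $W+X$ can be consistent only if the column and row spaces of $X$ together overlap those of each update in at least $\operatorname{rank}X$ dimensions. The condition $x+y<1$ says that no pair of subspaces overlaps this much on average. The rounding appears because a family whose slope is not in $S_n$ always has a denser subspace, and a rival can be supported there.

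In the second regime such overlaps cannot be excluded. We show instead that rivals of rank $s$ face at least $nkl/(pq)$ constraints per degree of freedom, for every $s$.

## 4 Exact Rank Minimisation in Polynomial Time

The next result assumes neither genericity nor a common rank, and it places no condition on the singular values.

**Theorem 4.1 (Recovery under a Density Condition).** *Let $W,W_1,\dots,W_n$ be rational $p\times q$ matrices, and let $C_i,R_i$ be the column and row spaces of $W_i-W$. Suppose that*
$$\delta(C)+\delta(R)<1.\tag{2}$$
*Then $W$ is the unique minimiser of $\sum_i\operatorname{rank}(W_i-W')$ over real matrices $W'$. It can be computed from $W_1,\dots,W_n$ in deterministic time polynomial in their bit length.*

The proof is given in App. B. By Lemma 2.4, condition (2) is generically the first line of (1). Hence, for $r<pq/(p+q)$, efficient recovery needs no more copies than identifiability does.

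**Remark 4.2 (Unrelated models).** Adding $m$ arbitrary matrices to the collection raises a density $\delta$ to at most $(n\delta+m)/(n+m)$. The algorithm therefore still returns $W$ if $m<n(1-\delta(C)-\delta(R))$.

## 5 Square Layer Special Case

**Corollary 5.1 (Square layers).** *Let $p=q=d$. Identifiability never holds for $n=2$. It holds for $n=3$ if and only if $3r\le d$, and for $n\ge4$ if and only if*
$$r<\bigl(1-n^{-1/2}\bigr)d.$$

Indeed, for $n\ge4$ and $r<d/2$ both $\lceil r/d\rceil_n<\frac12$ and $n(d-r)^2>d^2$ hold. The other cases are read directly from (1). For $d=4096$ this gives:

| Copies $n$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Largest identifiable rank | none | 1365 | 2047 | 2264 | 2800 | 3686 |

**Proposition 5.2 (Unequal ranks).** *Let $p=q=d$, and let the updates be generic of known ranks $r_i$ with $d/2\le r_i<d$. Then $W$ is the only matrix $W'$ with $\operatorname{rank}(W_i-W')\le r_i$ for all $i$ if $\sum_i(d-r_i)^2>d^2$. There is a continuum of such matrices if $\sum_i(d-r_i)^2<d^2$.*

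## 6 Iterative Recovery at Any Rank and with Noise

Spectral DeTuning alternates between truncating the residuals $W_i-X$ and averaging. We add a projection. Let $X_0=\frac1n\sum_iW_i$, and let $\Pi$ be the Frobenius projection onto $\{X:\|X-X_0\|_2\le\tau\}$, which clips the singular values of $X-X_0$. The iteration is
$$X_{t+1}=\Pi\Bigl(\frac1n\sum_i\bigl(W_i-[W_i-X_t]_r\bigr)\Bigr).\tag{3}$$

**Theorem 6.1 (Linear Convergence and Stability).** *There are absolute constants $c_0,c_1>0$ such that the following holds. Let $\Delta_1,\dots,\Delta_n$ be independent rank-$r$ matrices whose nonzero singular values lie in $[\sigma,K\sigma]$, and whose laws are invariant under left and right orthogonal multiplication. Let $0<\beta<1$, put $\theta=kl/(pq)$ and $\tau=c_0\sigma\sqrt\theta$, and assume*
$$n\ge c_1K^2\,\theta^{-1}\log(q/\beta).$$
*With probability at least $1-\beta$, for all observations $W_i=W+\Delta_i+N_i$ with $\|N_i\|_F\le\nu\le\tau/2$ and all $t\ge0$,*
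$$\|X_t-W\|_F\le(1-\theta/4)^t\,\|X_0-W\|_F+12\nu/\sqrt\theta.$$

The proof is given in App. D. Identifiability requires $n\ge1/\theta$ (Lemma C.3), so for bounded $K$ the number of copies is within a logarithmic factor of the threshold. Compared with Thm. 4.1, this result covers all ranks and tolerates noise, but it assumes random updates and knowledge of $r$ and $\sigma$.

## 7 Conclusion

We determined exactly how many generic rank-$r$ adaptations identify a weight matrix of any shape. Below the rank $pq/(p+q)$ the threshold is attained in polynomial time. From that rank upwards the threshold is still exact, but our algorithmic guarantee loses a factor $K^2\log q$ and is for random updates. Whether efficient recovery is possible at the threshold in this regime remains open.

## Impact Statement

These results concern a known attack on unreleased model weights. They show that raising the adaptation rank to a fixed fraction of the dimension, less than one, hides a square layer only from a bounded number of released copies.

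## A Theoretical Results: Additional Details

### A.1 Related Work

The closest result to Thm. 3.2 is the three-task theorem of Block et al. (2024), which is a sufficient condition for symmetric positive semidefinite updates. Thm. 3.2 is necessary and sufficient, needs no symmetry, and covers ranks up to $p-1$.

The linearisation of our problem asks for homomorphisms between two generic representations of the $n$-subspace quiver. Schofield (1992) gives a recursion for the dimension of such spaces, and our stratification by the rank of $X$ follows his method. The linearisation decides only local uniqueness, whereas Thm. 3.2 is global and in closed form. Quiver methods were used for exact sample-size thresholds in another model by Derksen and Makam (2021).

Balance is semistability in the sense of King (1994). The set $nS_n$ appears in Kruglyak et al. (2002) as the set of scalars that are sums of $n$ projections. The two operations in Lemma A.1 are algebraic versions of their reflections, and of the complements used by Casazza et al. (2011). We include proofs in the form needed here.

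For Thm. 4.1 we use the link between dense subspaces and non-commutative rank. Chindris and Kline (2021) used this link to extend the robust subspace recovery of Hardt and Moitra (2013). Our step is to apply it to the graphs of the observed matrices.

### A.2 Proof of Lemma 2.4

**Lemma A.1.** *Let $C_1,\dots,C_n\subseteq E$ be balanced of slope $\mu$, over $\mathbb R$ or $\mathbb C$.*

1. *The annihilators $C_i^\perp$ are balanced of slope $1-\mu$.*
2. *If $n\mu>1$, there is a balanced family with the same dimensions $\dim C_i$ in a space of dimension $\sum_i\dim C_i-\dim E$. Its slope is $g(\mu):=\mu/(n\mu-1)$.*

*Proof.* For a subspace $F\subseteq E$ we have $\dim(F^\perp\cap C_i^\perp)=\dim F^\perp-\dim C_i+\dim(F\cap C_i)$. The average over $i$ is at most $(1-\mu)\dim F^\perp$, which proves part 1.

A balanced family of positive slope spans $E$. Let $T=\bigoplus_iC_i$ and let $N$ be the kernel of the sum map $T\to E$. A spanning family is balanced exactly when
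$$\dim(N\cap T')\,\dim T\le\dim N\,\dim T'\quad\text{for all }T'=\textstyle\bigoplus_iC_i',\ \ C_i'\subseteq C_i.\tag{4}$$
To see this, take $E'=\sum_iC_i'$ in one direction and $C_i'=C_i\cap E'$ in the other.

Since $\dim(N^\perp\cap T'^\perp)=\dim T-\dim N-\dim T'+\dim(N\cap T')$, property (4) passes to $N^\perp\subseteq T^*=\bigoplus_iC_i^*$. As $N\neq0$, applying it to the subspace $N^\perp\cap C_i^*$ shows that this subspace is zero. So the $C_i^*$ embed in $T^*/N^\perp$, which has dimension $\dim N$. They span it, and their sum map has kernel $N^\perp$, so they are balanced. ∎

**Lower bound.** The complement of $S_n$ in $[0,1]$ consists of the gaps $(\rho_j,\rho_{j+1})$ and their reflections about $\frac12$. We show that the slope $\mu$ of a balanced family lies in no gap.

- If $\mu>0$ then some $C_i\ne0$, and $E'=C_i$ gives $\mu\ge1/n=\rho_1$.
- If $\mu\in(\rho_1,\rho_2)$ then $g(\mu)>1$, which is not a possible slope.
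- For $j\ge2$ we have $g(1-\rho_{j-2})=\rho_j$, and $g$ is a decreasing involution. By Lemma A.1, a balanced slope in $(\rho_j,\rho_{j+1})$ gives the balanced slope $1-g(\mu)\in(\rho_{j-2},\rho_{j-1})$, which is excluded by induction.

The reflected gaps are excluded by part 1. A subspace attaining the density of a family carries a balanced family, so every density lies in $S_n$. The density is at least the slope $r/p$, and hence at least $\lceil r/p\rceil_n$.

**Generic upper bound.** Put $\mu=r/p$, and first suppose $n\mu(1-\mu)\ge1$. For a fixed $s$-dimensional $E'$, the condition $\dim(C_i\cap E')=a_i$ has codimension $a_i(k-s+a_i)$ in the Grassmannian. Suppose $0<s<p$ and the mean $\bar a$ of the $a_i$ exceeds $\mu s$. By convexity,
$$\sum_ia_i(k-s+a_i)\ge n\bar a(k-s+\bar a)>n\mu(1-\mu)\,s(p-s)\ge s(p-s).$$
The subspace $E'$ has $s(p-s)$ degrees of freedom, so generically no such $E'$ exists.

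Now suppose $n\mu(1-\mu)<1$. Define
$$(p_0,r_0)=(1,0),\quad(p_1,r_1)=(n,1),\quad(p_{j+2},r_{j+2})=\bigl(n(p_j-r_j)-p_j,\ p_j-r_j\bigr),$$
so that $r_j/p_j=\rho_j$. There is a balanced family of $r_j$-dimensional subspaces of $\mathbb C^{p_j}$: start from zero subspaces or coordinate lines, and apply both parts of Lemma A.1 repeatedly.

We have $p_jr_{j+1}-p_{j+1}r_j=1$ for $j=0,1$, and hence for all $j$, because the recursion has determinant $1$. So if $\rho_j<\mu\le\rho_{j+1}$, then $(p,r)$ is a nonnegative integer combination of $(p_j,r_j)$ and $(p_{j+1},r_{j+1})$. The reflected intervals are treated with $p_j-r_j$ in place of $r_j$.

The density of a direct sum of two families is at most the larger of their densities. This follows by intersecting $E'$ with the first summand and projecting it onto the second. We therefore obtain a family in $\mathbb C^p$ of density at most $\lceil\mu\rceil_n$. The complex families of larger density form a Zariski closed set, since $E'$ ranges over projective varieties, and we have shown that this set is proper. Real families are Zariski dense, so a generic real family avoids it. ∎

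## B Proof of Theorem 4.1

Let $G_i=\{(z,W_iz):z\in\mathbb R^q\}$ be the graph of $W_i$, and let $H_0$ be the graph of $W$. Choose $\alpha$ with $\delta(C)<\alpha<1-\delta(R)$. For subspaces $H\subseteq\mathbb R^{q+p}$ define
$$f_\alpha(H)=\frac1n\sum_i\dim(H\cap G_i)-\alpha\dim H.$$

**The unique maximiser is $H_0$.** Let $\pi(z,w)=w-Wz$. Then $\ker\pi=H_0$ and $\pi G_i=C_i$. Identify $H_0$ with $\mathbb R^q$, so that $H_0\cap G_i=R_i^\perp$, and put $F=H\cap H_0$. Rank–nullity for $\pi$ on $H\cap G_i$ gives
$$\dim(H\cap G_i)\le\dim(F\cap R_i^\perp)+\dim(\pi H\cap C_i).$$
Moreover $\dim(F\cap R_i^\perp)=\dim R_i^\perp-\dim F^\perp+\dim(F^\perp\cap R_i)$, and $\dim H=q-\dim F^\perp+\dim\pi H$. Averaging over $i$ yields
$$f_\alpha(H)\le f_\alpha(H_0)-\bigl(1-\delta(R)-\alpha\bigr)\dim F^\perp-\bigl(\alpha-\delta(C)\bigr)\dim\pi H.$$
So $f_\alpha(H)<f_\alpha(H_0)$ unless $H=H_0$. If $H$ is the graph of $W'$, then $\dim(H\cap G_i)=q-\operatorname{rank}(W_i-W')$. This proves that $W$ uniquely minimises the total rank.

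**Computing the maximiser.** We use the theorem of Ivanyos et al. (2018): given rational square matrices $M_1,\dots,M_m$, a subspace $U$ maximising $\dim U-\dim\sum_jM_jU$ can be found in deterministic polynomial time. Padding with zeros extends it to rectangular matrices.

Work over $\mathbb Q$, and suppose $n\alpha=u/v$ with positive integers $u,v$. Let $\iota_i:\bigoplus_jG_j\to\mathbb Q^{q+p}$ return the $i$th component. Apply the theorem to the maps
$$\iota_i\otimes e_ae_b^\top:\ \Bigl(\bigoplus_jG_j\Bigr)\otimes\mathbb Q^v\to\mathbb Q^{q+p}\otimes\mathbb Q^u,\qquad i\le n,\ a\le u,\ b\le v.$$
For a subspace $U$, let $G_i'\subseteq G_i$ be the smallest subspaces with $U\subseteq(\bigoplus_iG_i')\otimes\mathbb Q^v$, and let $H=\sum_iG_i'$. The images of $U$ span $H\otimes\mathbb Q^u$. The objective is therefore at most $nv\,f_\alpha(H)$. The value $nv\,f_\alpha(H_0)$ is achieved by $U=(\bigoplus_iH_0\cap G_i)\otimes\mathbb Q^v$. Hence every optimal $U$ has $H=H_0$, from which $W$ is read off.

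The numbers $n\delta(C)$ and $n(1-\delta(R))$ have denominators at most $p$ and $q$, so they differ by at least $1/(pq)$. Thus $v=2pq$ and some $u\le nv$ give a valid $\alpha$. We try every such $u$, keep the outputs that are graphs of matrices, and return the matrix of least total rank. ∎

## C Proof of Theorem 3.2

### C.1 The Codimension of a Rival

The first lemma is a rank identity of classical type (cf. Marsaglia and Styan, 1974).

**Lemma C.1.** *Let $\Delta$ have rank $r$, column space $C$ and row space $R$, and let $X$ have rank $s$. Put $a=\dim(C\cap\operatorname{col}X)$ and $b=\dim(R\cap\operatorname{row}X)$. Let $\Gamma$ be the bilinear form $z^\top(\Delta^\dagger-X^\dagger)w$, restricted to $z\in R\cap\operatorname{row}X$ and $w\in C\cap\operatorname{col}X$. Then*
$$\operatorname{rank}(\Delta-X)=r+s-a-b+\operatorname{rank}\Gamma.$$

*Proof.* Take full-rank factorisations $\Delta=BA^\top$ and $X=YZ^\top$. Then $\Delta-X=LJN^\top$, where $L=[B\ \,Y]$, $N=[A\ \,Z]$ and $J=\operatorname{diag}(I_r,-I_s)$. The rank of this product is
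$$\operatorname{rank}N-\dim\bigl((\ker N)^\perp\cap J\ker L\bigr).$$
The kernel of $L$ consists of the vectors $(B^\dagger w,-Y^\dagger w)$, and that of $N$ of the vectors $(A^\dagger z,-Z^\dagger z)$, with $w,z$ as in the statement. The pairing of these kernels through $J$ is $\Gamma$. So $\operatorname{rank}N=r+s-b$, and the intersection has dimension $a-\operatorname{rank}\Gamma$. ∎

For fixed $s$ define
$$c(a,b):=a(k-s+a)+b(l-s+b)+(s-a)(s-b).$$

**Lemma C.2.** *Fix $X$ of rank $s\ge1$. The set of $\Delta\in\mathcal M_r$ with given overlaps $a,b$ and $\operatorname{rank}(\Delta-X)\le r$ has codimension at least $c(a,b)$. It is empty unless*
$$a+b\ge s,\qquad k-s+a\ge0,\qquad l-s+b\ge0.\tag{5}$$

*Proof.* The overlap conditions on $C$ and $R$ require the last two inequalities, and they have codimensions $a(k-s+a)$ and $b(l-s+b)$. Given $C$ and $R$, the form $\Delta^\dagger$ on $R\times C$ is an arbitrary invertible $r\times r$ matrix, and $\Gamma$ is a translate of a $b\times a$ block of it. By Lemma C.1 we need $\operatorname{rank}\Gamma\le a+b-s$. This requires $a+b\ge s$ and has codimension $(s-a)(s-b)$. ∎

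The function $c$ is convex, since its quadratic part is $a^2+ab+b^2$. With $t=k-s+a$ and $u=l-s+b$, expansion gives
$$c(a,b)=kl-tu+(a+b-s)(t+u).\tag{6}$$
Suppose $(a_i,b_i)$ satisfy (5) for $i=1,\dots,n$, and let bars denote means over $i$. Jensen's inequality and (6) give
$$\sum_ic(a_i,b_i)\ge n\,c(\bar a,\bar b)\ge n(kl-\bar t\,\bar u).\tag{7}$$

### C.2 Sufficiency

Let $\operatorname{rank}(\Delta_i-X)\le r$ for all $i$, where $X$ has rank $s\ge1$ and overlaps $a_i,b_i$ with $\Delta_i$. By Lemma 2.4 we may assume that the densities are $x$ and $y$, so $\bar a\le xs$ and $\bar b\le ys$. If $x+y<1$, this contradicts (5).

Now let $r\ge pq/(p+q)$, which is equivalent to $k/p+l/q\le1$. If $nkl\ge pq$, then
$$n\,\frac kp\Bigl(1-\frac kp\Bigr)\ge\frac{nkl}{pq}\ge1,\qquad n\,\frac lq\Bigl(1-\frac lq\Bigr)\ge\frac{nkl}{pq}\ge1.\tag{8}$$
So $x=r/p$ and $y=r/q$. Hence $0\le\bar t\le k(1-s/p)$ and $0\le\bar u\le l(1-s/q)$, and (7) becomes
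$$\sum_ic(a_i,b_i)\ \ge\ \frac{nkl}{pq}\;s(p+q-s).$$
The matrices of rank $s$ form a manifold of dimension $s(p+q-s)$. If $nkl>pq$, Lemma C.2 therefore shows that the tuples $(X,\Delta_1,\dots,\Delta_n)$ of the given type $(s,(a_i),(b_i))$ form a semialgebraic set of dimension less than $\dim\mathcal M_r^n$. There are finitely many types, and projection does not increase dimension. So generic updates have no rival.

### C.3 Necessity away from the Boundary

**Lemma C.3.** *Suppose that for all updates the linear system $P_iXQ_i=0$, $i=1,\dots,n$, has a nonzero solution. Then there is generically a continuum of consistent matrices. In particular this holds if $nkl<pq$.*

*Proof.* The tangent space of $\mathcal M_r$ at $\Delta_i$ is $\{X:P_iXQ_i=0\}$. So the differential of the map $(W,\Delta_1,\dots,\Delta_n)\mapsto(W+\Delta_i)_i$ annihilates $(X,-X,\dots,-X)$ and is nowhere injective. Its rank does not depend on $W$ and is locally constant near generic updates. By the constant rank theorem the fibre there has positive dimension. A point of the fibre is determined by its first component, which is a consistent matrix. ∎

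This settles the case $r\ge pq/(p+q)$ with $nkl<pq$.

Suppose next that $r<pq/(p+q)$ and $x+y\ge1$. Then $r/q<k/p$ and $r/q<\frac12$. Since $S_n$ is symmetric, $1-x$ is its largest element not exceeding $k/p$. As $1-x\le y$, the set $S_n$ does not meet $(y,k/p]$.

If $n\frac rq(1-\frac rq)\ge1$, then $y=r/q$ and $[y,\frac12]\subseteq S_n$, a contradiction. So $y=\rho_j\le\frac12$ for some $j$, and therefore
$$\frac kp<\rho_{j+1}=\frac1{n(1-y)}.$$
By Lemma 2.4, for any updates there is a subspace $E\subseteq\mathbb R^q$ of dimension $m\ge1$ with $\sum_i\dim(E\cap R_i)\ge nym$. The matrices whose rows lie in $E$ form a space of dimension $pm$. On this space $P_iXQ_i=0$ amounts to $k(m-\dim(E\cap R_i))$ equations. The total is at most $nkm(1-y)<pm$, so Lemma C.3 applies.

### C.4 Necessity on the Boundary

**Lemma C.4.** *Let $1\le k<p$ and $1\le l<q$ be any integers with $n\lceil k/p\rceil_n\lceil l/q\rceil_n\le1$. Let $U_i\subseteq\mathbb R^p$ and $V_i\subseteq\mathbb R^q$ be generic subspaces of dimensions $k$ and $l$, identified with basis matrices. Then $X\mapsto(U_i^\top XV_i)_{i\le n}$ is surjective.*

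*Proof.* Fix $X=YZ^\top$ of rank $s\ge1$. Put $a_i=\dim(U_i^\perp\cap\operatorname{col}X)$ and $b_i=\dim(V_i^\perp\cap\operatorname{row}X)$. The equation $U_i^\top XV_i=0$ says that the subspaces $Y^\top U_i$ and $Z^\top V_i$ of $\mathbb R^s$, of dimensions $s-a_i$ and $s-b_i$, are orthogonal. This requires $a_i+b_i\ge s$ and imposes a further $(s-a_i)(s-b_i)$ conditions. So (5) holds, and the codimension is again $c(a_i,b_i)$.

Here $t_i=\dim(U_i\cap\ker X^\top)$ and $u_i=\dim(V_i\cap\ker X)$. Lemma 2.4 and the hypothesis give $n\bar t\bar u\le(p-s)(q-s)$. By (7), the kernel elements of each type generically form a set of dimension at most
$$s(p+q-s)-nkl+(p-s)(q-s)=pq-nkl.$$
This number is nonnegative by hypothesis, so it bounds the dimension of the kernel. ∎

We also use a *persistence principle*. Let matrices $M_i(\xi,\omega)$ depend smoothly on their arguments and have rank $r$ at $(\xi_0,\omega_0)$. Suppose that their $\xi$-derivatives, compressed to the left and right null spaces, are jointly surjective there. Then for every $\omega$ near $\omega_0$ there is a $\xi$ near $\xi_0$ at which all ranks equal $r$. This is the implicit function theorem applied to the Schur complements.

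Now let $r\ge pq/(p+q)$ and $nkl=pq$.

*Step 1: for an open set of tuples $(R_i)$, some $p$-dimensional $E\subseteq\mathbb R^q$ has $\dim(E\cap R_i)\ge p-r$ for all $i$.* If $2r\ge q$, any $E$ will do. Otherwise $q-p\ge q-2r\ge1$, and the assumption $r\ge pq/(p+q)$ is equivalent to
$$\frac{q-2r}{q-p}\le\frac lq.$$
By (8), $k/p$ and $l/q$ lie in $S_n$. So Lemma C.4 applies to generic $U_i\subseteq\mathbb R^p$ of dimension $k$ and $V_i\subseteq\mathbb R^{q-p}$ of dimension $q-2r$. Set $R_i=U_i\oplus V_i^\perp$, which has dimension $r$. For $Y\in\mathbb R^{p\times(q-p)}$ let $E_Y$ be the graph of $Y^\top$.

At $Y=0$ the natural map $E_Y\to\mathbb R^q/R_i$ has rank $r$, and its compressed derivative is $Y\mapsto V_i^\top Y^\top U_i$. These derivatives are jointly surjective, so persistence proves the claim.

*Step 2: an instance with two solutions.* By (8) and Lemma C.4, we can choose $(C_i)$, and $(R_i)$ in the open set of Step 1, so that the $nkl=pq$ equations $P_iXQ_i=0$ are independent. Let $X$ be a generic rank-$p$ matrix with row space $E$. Then the form $X^\dagger$ on $(E\cap R_i)\times C_i$ has full row rank $b_i=\dim(E\cap R_i)\le r$. It therefore extends to an invertible form on $R_i\times C_i$, which we take as $\Delta_i^\dagger$. Now $\Gamma=0$ in Lemma C.1, so
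$$\operatorname{rank}(\Delta_i-X)=p-b_i\le r.$$

*Step 3: perturbation.* Regard $X$ as the true weights and $\Delta_i$ as the observations. The matrix $0\ne X$ is consistent, and its linearised equations are independent. By persistence, there is a consistent matrix near $0$ for all rank-$r$ updates close enough to $(\Delta_i-X)_i$. These updates form a nonempty open subset of $\mathcal M_r^n$. This completes the proof of Thm. 3.2. ∎

### C.5 Proof of Proposition 5.2

Apply Lemma C.2 to each update separately, with $k=l=k_i:=d-r_i\le d/2$. Put $w=a+b-s\ge0$ and $m=t+u=2k_i-s+w\ge0$. By (6),
$$c(a,b)\ \ge\ k_i^2-\tfrac14m(m-4w)\ \ge\ k_i^2-(k_i-s/2)_+^2\ \ge\ k_i^2\bigl(1-(1-s/d)^2\bigr).$$
The second inequality uses $m(m-4w)\le(m-w)_+^2$, and the third uses $k_i\le d/2$. The total codimension is thus at least $s(2d-s)\sum_ik_i^2/d^2$. If $\sum_ik_i^2>d^2$, uniqueness follows as in App. C.2. If $\sum_ik_i^2<d^2$, the proof of Lemma C.3 applies unchanged. ∎

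## D Proof of Theorem 6.1

In this appendix $\|\cdot\|$ is the Frobenius norm.

**Lemma D.1 (Discarded tail).** *Let $\Delta$ have rank $r$, null space projectors $P,Q$, and nonzero singular values at least $\sigma$. Let $M=\Delta+E$ with $\|E\|_2\le\varepsilon\sigma$ and $\varepsilon\le1$. Then for $\|Y\|=1$,*
$$\bigl|\langle Y,\ M-[M]_r-PEQ\rangle\bigr|\le8\varepsilon\bigl(\|PY\|\,\|EQ\|+\|YQ\|\,\|PE\|\bigr)+32\varepsilon^2\|E\|.$$

*Proof.* Let $\tilde P=P+D$ and $\tilde Q=Q+D'$ project onto the complements of the leading $r$-dimensional singular subspaces of $M$. Since $\|\tilde PM\|_2\le\|E\|_2$, we have $\|\tilde P\Delta\|_2\le2\varepsilon\sigma$. The projectors $P$ and $\tilde P$ have equal rank, so $\|D\|_2=\|\tilde P\Delta\Delta^\dagger\|_2\le2\varepsilon$. Likewise $\|D'\|_2\le2\varepsilon$. Now
$$M-[M]_r-PEQ=DEQ+PED'+DED'+\tilde P\Delta\tilde Q.$$
From $\tilde P^2=\tilde P$ we get $D=PD+DP+D^2$, and similarly for $D'$. So each of the first two terms contributes at most
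$$2\varepsilon\bigl(\|PY\|\|EQ\|+\|YQ\|\|PE\|\bigr)+4\varepsilon^2\|E\|.$$
The third contributes at most $4\varepsilon^2\|E\|$.

For the last term, Eckart–Young gives $\|M\tilde Q\|\le\|MQ\|=\|EQ\|$. Hence $\|\Delta\tilde Q\|\le2\|EQ\|+2\varepsilon\|E\|$. Writing the term as $\tilde P(\tilde P\Delta\Delta^\dagger)(\Delta\tilde Q)$, its contribution is at most
$$(\|PY\|+2\varepsilon)\cdot2\varepsilon\cdot(2\|EQ\|+2\varepsilon\|E\|)\le4\varepsilon\|PY\|\|EQ\|+20\varepsilon^2\|E\|.$$
Adding the four bounds proves the lemma. ∎

**Concentration.** We use two bounds from Tropp (2012).

- If $n$ independent orthogonal projectors in dimension $m$ have mean $\lambda I$, their average lies between $\frac\lambda2I$ and $2\lambda I$, except with probability $2me^{-n\lambda/8}$.
- For independent uniform signs $\epsilon_i$ and fixed $p\times q$ matrices with $\|A_i\|_2\le L$, we have $\Pr(\|\sum_i\epsilon_iA_i\|_2\ge z)\le(p+q)e^{-z^2/(2nL^2)}$.

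By invariance, $P_i$ and $Q_i$ are independent uniformly distributed projectors, and $\Delta_i$ has the same law as $-\Delta_i$. The map $E\mapsto P_iEQ_i$ is therefore an orthogonal projector with mean $\theta I$. Let $\mathcal T$ be the average of these maps. For $c_1$ large enough in terms of $c_0$, with probability at least $1-\beta$,
$$\Bigl\|\frac1n\sum_i\Delta_i\Bigr\|_2\le\frac\tau2,\qquad\frac1n\sum_iP_i\preceq\frac{2k}pI,\qquad\frac1n\sum_iQ_i\preceq\frac{2l}qI,\qquad\frac\theta2I\preceq\mathcal T\preceq2\theta I.\tag{9}$$

**Contraction.** Assume (9). Then $W$ lies in the ball onto which $\Pi$ projects, and so does every iterate. Put $E=W-X_t$ and $E_i=E+N_i$. We have $W_i-X_t=\Delta_i+E_i$ and $\|E_i\|_2\le3\tau=\varepsilon\sigma$, where $\varepsilon=3c_0\sqrt\theta$.

Let $\tilde X$ be the argument of $\Pi$ in (3), and let $Z_i$ be the remainder bounded in Lemma D.1 for $\Delta_i+E_i$. Then
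$$W-\tilde X=(I-\mathcal T)E-\frac1n\sum_iP_iN_iQ_i-\frac1n\sum_iZ_i.$$
Since $\frac\theta2I\preceq\mathcal T\preceq I$, the first term has norm at most $(1-\theta/2)\|E\|$. Pairing the second with a unit $Y$ gives at most $\nu\langle Y,\mathcal TY\rangle^{1/2}\le\nu\sqrt{2\theta}$.

By Cauchy–Schwarz and (9), the averages of $\|P_iY\|\|EQ_i\|$ and of $\|YQ_i\|\|P_iE\|$ are each at most $2\sqrt\theta\|E\|$. Lemma D.1 then bounds the norm of the third term by
$$8\varepsilon\bigl(4\sqrt\theta\|E\|+2\nu\bigr)+32\varepsilon^2(\|E\|+\nu)\le\frac\theta4\|E\|+\sqrt\theta\,\nu,$$
on taking $c_0=1/400$. The projection $\Pi$ is nonexpansive and fixes $W$, so
$$\|X_{t+1}-W\|\le(1-\theta/4)\|X_t-W\|+3\sqrt\theta\,\nu.$$
Iterating this inequality proves the theorem. ∎
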